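# Nested Sampling with Short Markov Chains: Near-Optimal Finite-Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Nested sampling is usually analyzed with exact draws from a constrained prior, but it is often run with short Markov chains. Chopin and Robert (2010) left open whether these chains introduce an additional curse of dimensionality. We show that, for Metropolis, random-scan Gibbs and hit-and-run moves, they cost only a factor of the relaxation time, up to logarithms. If the moves have spectral gap $\gamma$ and the chain length is geometric with mean $2/\gamma$, then $\widetilde O(T/\varepsilon^2)$ live points estimate the prior masses of all level sets down to $e^{-T}$ with relative error $\varepsilon$. Exact sampling needs the same number up to logarithms. We assume no warm start, uniform ergodicity or smoothness. The proof uses a maximal inequality for kernels with ordered Dirichlet forms. Some such structure is necessary: other reversible kernels, with spectral gap arbitrarily close to one, need $e^{\Omega(T)}$ live points.

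## 1 Introduction

Nested sampling (Skilling, 2006) is a standard method for computing marginal likelihoods. It keeps $N$ live points and repeatedly replaces the point of lowest likelihood by a draw from the prior, conditioned on a higher likelihood. With exact draws, it reaches a region of prior mass $e^{-T}$ in about $NT$ iterations and estimates the logarithm of that mass with variance $T/N$.

Exact draws are rarely available in high dimension. Implementations therefore copy a surviving point and move it with a Markov chain. Chopin and Robert (2010, Section 4.2) determined the cost of the exact algorithm as a function of the dimension. They noted that Markov chain moves "might entail some additional curse of dimensionality", and that this seemed difficult to study formally.

A limit theorem in $N$ does not answer this question, since the limit may set in only when $N$ is exponential in $T$. One could instead run each chain until its output is essentially independent of its input. That requires mixing from a single point, which a spectral gap does not control.

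The main difficulty is that the threshold and the starting point of each chain come from the same correlated population. A kernel that mixes well at every fixed threshold can behave badly at a threshold that depends on its input. In this paper, we show that the usual kernels have an order structure that limits this effect. Our contributions are as follows.

- We prove a Doob-type maximal inequality for reversible kernels whose Dirichlet forms decrease with the threshold. For geometric chain lengths, its constant is universal.
- We prove that $\widetilde O(T/\varepsilon^2)$ live points and $\widetilde O(T^2/(\gamma\varepsilon^2))$ Markov steps suffice. The dimension enters only through $T$ and $\gamma$.
- We construct reversible kernels that return an exact draw with probability arbitrarily close to one, yet need exponentially many live points.

## 2 Preliminaries

### 2.1 Nested sampling

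Let $\eta$ be a prior on a space $E$, let $L\ge0$ be a bounded likelihood, and let $Z=\eta(L)>0$. We make the usual assumption that the survival function of $L$ is continuous and strictly decreasing on the range of $L$. The *depth* of a point is
$$S(x)=-\log\eta(L>L(x)).$$
Then $\eta(S>s)=e^{-s}$, and $L=\mathsf L(S)$ for an increasing function $\mathsf L$. The algorithm only compares likelihoods, so it never evaluates $S$.

Write $E_s=\{S>s\}$ and $\eta_s=\eta(\cdot\mid E_s)$. Let $\langle\cdot,\cdot\rangle_s$ and $\|\cdot\|_s$ be the inner product and norm of $L^2(\eta_s)$. All test functions are bounded and measurable.

> **Algorithm 1 (Nested sampling with kernels $K_s$).** Draw $N\ge2$ independent live points from $\eta$. For $k=1,2,\dots$:
>
> **[1.] (Removal)** Remove one live point of smallest depth, and call this depth $s_k$.
>
> **[2.] (Selection)** Choose a parent $x$ uniformly among the live points of depth greater than $s_k$. Halt if there is none.
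>
> **[3.] (Replacement)** Add a new live point $Y_k\sim K_{s_k}(x,\cdot)$.

Let $A(t)$ be the number of points of depth at most $t$ that are ever generated, divided by $N$. The algorithm estimates $\eta(E_t)=e^{-t}$ by $e^{-A(t)}$. After $n$ iterations, it estimates $Z$ by
$$\widehat Z=\sum_{k=1}^n\big(e^{-(k-1)/N}-e^{-k/N}\big)\mathsf L(s_k).$$
With exact draws, $NA(T)$ is Poisson with mean $NT$ (Guyader et al., 2011). Hence an error $|A(T)-T|\le\varepsilon$ requires $N=\Omega(T/\varepsilon^2)$ even in the ideal case.

### 2.2 Constrained Markov kernels

A *constrained family* $(K_s)_{s\ge0}$ consists of $\eta$-invariant Markov kernels with three properties:

- $K_s(x,E_s)=1$ for $x\in E_s$.
- $K_s(x,\cdot)=\delta_x$ for $x\notin E_s$. This convention puts all kernels on one space.
- For every $x$, the map $s\mapsto K_s(x,\cdot)$ is right-continuous in total variation.

We consider two standard types of one-step move $P_s$.

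**Metropolis moves.** Propose from a fixed $\eta$-reversible kernel $Q$, and reject proposals outside $E_s$. This covers random-walk Metropolis and preconditioned Crank–Nicolson moves.

**Gibbs and hit-and-run moves.** Choose a coordinate, block or direction from a fixed distribution. Resample from the conditional prior on the corresponding fibre through $x$, restricted to $E_s$. Stay at $x$ if the restriction has mass zero.

Both types are reversible constrained families. Right-continuity follows by dominated convergence, and it passes in the same way to powers and mixtures.

## 3 Nested sampling with monotone kernels

### 3.1 Monotonicity in the threshold

We call a reversible constrained family *monotone with constant $m$* if, for all $s\le t$,
$$\langle\varphi,(K_t-K_s)\varphi\rangle_0\ge0\quad\text{for all }\varphi,$$
$$\langle\varphi,(K_t-K_s)\varphi\rangle_0\le m\,\eta(s<S\le t)\quad\text{for all }0\le\varphi\le1 .$$
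The first condition says that raising the threshold decreases the Dirichlet form $\langle\varphi,(\mathrm{Id}-K_s)\varphi\rangle_0$.

Powers need not preserve this order, but resolvents do. We therefore consider chains whose length is geometric with mean $m\ge1$:
$$G_s=\sum_{j\ge0}\frac1{m+1}\Big(\frac m{m+1}\Big)^jP_s^j=\big(\mathrm{Id}+m(\mathrm{Id}-P_s)\big)^{-1}.\tag{1}$$

**Lemma 1 (Monotonicity).** *The moves of Section 2.2 are monotone with constant $1$. If $(P_s)$ is monotone with constant $1$, then $(G_s)$ is monotone with constant $m$.*

### 3.2 Related works

Chopin and Robert (2010) proved a central limit theorem for nested sampling with exact draws. Guyader et al. (2011) analyzed the equivalent last-particle splitting method under the same idealization. Martino and Llorente (2026) review the theory. Recent work gives coverage bounds for a fully specified nested sampler (Buchner, 2026) and a criterion for independence of the live points (arXiv:2612.23250). Our chains are allowed to leave substantial dependence between live points.

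Salomone et al. (2018) obtained consistency with Markov moves by recasting nested sampling as a sequential Monte Carlo method that moves the whole population. Cérou and Guyader (2016) proved a central limit theorem for splitting with a fixed proportion of points removed at each level. Cérou et al. (2019) treated last-particle splitting of Markov trajectories. These limit theorems hold at fixed depth.

Finite-sample bounds for sequential Monte Carlo appear in Eberle and Marinelli (2013), Marion et al. (2023) and Le Fay et al. (2026). They concern prescribed sequences of targets, where the threshold cannot depend on the parent. To our knowledge, no finite-sample bound with near-linear dependence on $T$ was known for Algorithm 1 under a spectral gap assumption.

Several of our tools are classical. The comparison of resolvents underlies the Peskun ordering (Tierney, 1998). The proof of Lemma 2 adapts the duality proof of Doob's inequality. The backward-equation decomposition is standard for particle systems (Del Moral, 2004), and Eberle and Marinelli (2013) control such equations through functional inequalities. We also use Rademacher–Menshov chaining and a dyadic version of the integration argument of Young (1936).

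## 4 Convergence properties

We first control the dependence of the kernel on the threshold. We then state the finite-sample bound and compare its cost with exact sampling. The general theorem uses two assumptions on a constrained family.

**Assumption A1 (Decorrelation).** There is $\lambda\in[0,1/2)$ such that $\langle\varphi,K_s\varphi\rangle_s\le\lambda\|\varphi\|_s^2$ whenever $s\le T$ and $\eta_s(\varphi)=0$.

For a family of functions $h=(h_s)$ and an interval $I$, put
$$\operatorname{osc}_Ih(x)=\sup_{s,t\in\bar I}|h_s(x)-h_t(x)|.$$
We write $K\varphi$ for the family $(K_s\varphi)$.

**Assumption A2 (Oscillation).** There are $\Lambda,m\ge1$ with the following property. For every $a\ge0$, every $\varphi$, and every finite collection of disjoint intervals $I\subset[a,a+1]$ of length at most $w$,
$$\sum_I\|\operatorname{osc}_IK\varphi\|_a^2\le\Lambda^2\|\varphi\|_a^2,\qquad \sum_I\eta_a(\operatorname{osc}_IK\varphi)^2\le\Lambda^2mw\|\varphi\|_a^2 .$$

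### 4.1 A maximal inequality for adaptive thresholds

The next lemma places the supremum over thresholds inside the norm. It therefore allows the threshold to depend arbitrarily on the parent.

**Lemma 2 (Maximal inequality).** *Let $(K_s)$ be monotone with constant $m$, and let $a\le r\le t$. Put $F=\sup_{s\in[r,t]}(K_s\varphi-K_t\varphi)$ and $\omega=\langle\varphi,(K_t-K_r)\varphi\rangle_a$. Then*
$$\|F\|_a^2\le\omega,\qquad\eta_a(F)^2\le m(t-r)\,\omega .$$

As a result, A2 is automatic for the standard moves, whatever the prior and likelihood.

**Lemma 3 (Verification of A2).**

1. *For every move of Section 2.2, the family $K_s=G_s$ satisfies A2 with $\Lambda=3$.*
2. *For Metropolis moves, the fixed-length family $K_s=P_s^m$ satisfies A2 with $\Lambda=O(m^2)$.*

### 4.2 Finite-sample error

**Theorem 1 (Finite-sample error).** *Assume A1 and A2, and let $T\ge1$. Put $\ell=\lceil\log_2(mN)\rceil$ and $\Gamma=\Lambda^5\ell^{11}$. There is a constant $C$, depending only on $\lambda$, such that for all $N\ge2$ and $\varepsilon\in(0,1]$,*
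$$\mathbb P\Big(\sup_{t\le T}|A(t)-t|>\varepsilon\Big)\le\frac{C\,\Gamma\,T}{N\varepsilon^2},\tag{2}$$
$$\mathbb P\big(|A(T)-T|>\varepsilon\big)\le\frac{C\,T}{N\varepsilon^2}+\frac{C\,\Gamma\,T}{N\varepsilon}.\tag{3}$$

The leading term of (3) is the Chebyshev bound for exact sampling, up to a constant.

The proof is in Appendix B. It writes the error as a martingale plus an integral of the population error against $dA(s)-ds$. Both factors of this integral have quadratic variation of order $1/N$ per unit depth, up to logarithms, at every dyadic scale used. The integral is therefore of order $T/N$ up to logarithms, however the two factors are correlated.

### 4.3 Short chains are nearly as efficient as exact draws

We say that the moves have *spectral gap $\gamma\in(0,1]$ up to depth $T$* if $\langle\varphi,(\mathrm{Id}-P_s)\varphi\rangle_s\ge\gamma\operatorname{Var}_{\eta_s}(\varphi)$ for all $s\le T$. By (1), the family $G_s$ then satisfies A1 with $\lambda=1/(1+m\gamma)$ as soon as $m>1/\gamma$.

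**Corollary 1 (Efficiency).** *Let $\varepsilon\in(0,1/4]$ and $H=\log(\|L\|_\infty/Z)$. Let $T\ge H+\log(1/\varepsilon)+2$ be an integer. Take any move of Section 2.2 with spectral gap $\gamma$ up to depth $T$. Run Algorithm 1 for $n=N(T-1)$ iterations with $K_s=G_s$ and $m=2/\gamma$. If $N\ge C\ell^{11}T/\varepsilon^2$ for a universal constant $C$, then*
$$\mathbb P\big(|\widehat Z/Z-1|\le3\varepsilon\big)\ge0.9 .$$
*Thus $\widetilde O(T/\varepsilon^2)$ live points and $\widetilde O(T^2/(\gamma\varepsilon^2))$ expected Markov steps suffice.*

Here $\widetilde O$ hides powers of $\log(T/(\gamma\varepsilon))$. When $H=O(d)$, as in the Gaussian example of Chopin and Robert, their $O(d^2/\varepsilon^2)$ exact draws are replaced by $\widetilde O(d^2/(\gamma\varepsilon^2))$ single steps.

For another example, take a uniform prior on a convex body in $\mathbb R^d$. Suppose the level sets are convex, with diameter at most $R$ times their inradius. Hit-and-run has conductance $\Omega(1/(dR))$ on such sets (Lovász and Vempala, 2006). Cheeger's inequality gives $\gamma=\Omega((dR)^{-2})$, so $\widetilde O(d^2R^2T^2/\varepsilon^2)$ steps suffice.

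Theorem 1 also covers Metropolis chains of any fixed odd length $m\ge1/\gamma$, for which $\lambda\le1/e$. The number of live points remains near-linear in $T$, but $\Gamma$ now contains a polynomial in $m$.

### 4.4 A spectral gap alone is not enough

**Theorem 2 (Exponential lower bound).** *Let $\lambda\in(0,1/2)$ and $T\ge500/\lambda^2$. There is a reversible constrained family on $(0,1)$ that satisfies A1 and the bound $K_s(x,\cdot)\ge(1-\lambda)\eta_s$ for all $x\in E_s$, such that*
$$\mathbb P\big(A(T)<T/2\big)\ge3/4\qquad\text{for all }2\le N\le e^{\lambda T/32}.$$

The algorithm then overestimates $\eta(E_T)$ by a factor of at least $e^{T/2}$. The example mixes exact draws, small Metropolis steps and reflections. Small steps create pairs of nearly equal points. When one member of a pair sets the threshold, a reflection sends the other deep into the level set, and its descendants take over the population.

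## 5 Conclusion

For the standard reversible moves, nested sampling attains the accuracy of its ideal version, up to logarithms, with geometric chains of two relaxation times on average. This depends on how the kernels at different thresholds are related, and it fails for general kernels with the same gap. Our analysis requires a gap at every depth up to $T$ and does not cover proposals tuned on the live points. We have not optimized the logarithmic factors or the dependence on $m$ for fixed-length chains.

---

# Supplementary material

Appendix A proves Lemmas 1–3. Appendix B proves Theorem 1 and Corollary 1. Appendix C proves Theorem 2.

## A Monotone kernels

### A.1 Proof of Lemma 1

For Metropolis moves, the Dirichlet form is
$$\tfrac12\iint_{E_s\times E_s}\eta(dx)Q(x,dy)\,(\varphi(x)-\varphi(y))^2 .$$
It decreases in $s$. The pairs lost between $s$ and $t$ have mass at most $2\eta(s<S\le t)$, which gives the second condition.

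For Gibbs and hit-and-run moves, the Dirichlet form is an average over fibres of $\min_c\int_{E_s}(\varphi-c)^2d\mu$, where $\mu$ is the conditional prior on the fibre. This also decreases in $s$. If $0\le\varphi\le1$, use at threshold $s$ a minimizer $c\in[0,1]$ for threshold $t$. The decrease is then at most $\mu(s<S\le t)$, whose average is $\eta(s<S\le t)$.

Inversion reverses the order of positive definite operators, so $G_t-G_s$ is positive semidefinite. The resolvent identity gives
$$\langle\varphi,(G_t-G_s)\varphi\rangle_0=m\langle G_t\varphi,(P_t-P_s)G_s\varphi\rangle_0 .$$
If $0\le\varphi\le1$, then $G_s\varphi$ and $G_t\varphi$ take values in $[0,1]$. Cauchy–Schwarz for the form $P_t-P_s$ bounds the right side by $m\,\eta(s<S\le t)$. ∎

### A.2 Proof of Lemma 2

For $s\ge a$, the kernels preserve $E_a$ and are the identity outside it. Both monotonicity conditions therefore hold with $\eta_a$ in place of $\eta$. By right-continuity and monotone convergence, we may take the supremum over a finite set $r=t_1<\dots<t_{n+1}=t$.

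Given $g\ge0$, write $g=\sum_jg_j$, where $g_j$ is the restriction of $g$ to the points whose first maximizing index is $j$. Put $D_l=K_{t_{l+1}}-K_{t_l}$ and $g_{\le l}=g_1+\dots+g_l$. Each $D_l$ is positive semidefinite, so
$$\langle g,F\rangle_a=-\sum_{l\le n}\langle g_{\le l},D_l\varphi\rangle_a\le\omega^{1/2}\Big(\sum_{l\le n}\langle g_{\le l},D_lg_{\le l}\rangle_a\Big)^{1/2}.$$
Markov kernels preserve nonnegativity. Hence the last sum equals
$$\sum_{i,j\le n}\langle g_i,(K_t-K_{t_{\max(i,j)}})g_j\rangle_a\le\langle g_{\le n},K_tg_{\le n}\rangle_a\le\|g\|_a^2 .$$
Taking $g=F$ proves the first bound. If $g=1$, then $0\le g_{\le l}\le1$, so the same sum is at most $m\,\eta_a(r<S\le t)\le m(t-r)$. This proves the second bound. ∎

### A.3 Proof of Lemma 3

**Geometric length.** Apply Lemma 2 to $\varphi$ and $-\varphi$ on each interval $I$, and write $\omega_I$ for the corresponding value of $\omega$. This gives
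$$\|\operatorname{osc}_IG\varphi\|_a^2\le4\omega_I,\qquad\eta_a(\operatorname{osc}_IG\varphi)^2\le4m|I|\omega_I .$$
Since $\sum_I\omega_I\le2\|\varphi\|_a^2$, A2 holds with $\Lambda=3$. In particular, for $\psi\ge0$ and any interval $I\subset[a,a+1]$,
$$\Big\|\sup_{s\in\bar I}G_s\psi\Big\|_a\le4\|\psi\|_a,\qquad\eta_a\Big(\sup_{s\in\bar I}G_s\psi\Big)\le\eta_a(\psi)+3\sqrt{m|I|}\,\|\psi\|_a .\tag{4}$$

**Fixed length.** By (1), $\sum_{j\le m}P_s^j\psi\le e(m+1)G_s\psi$ for $\psi\ge0$. Therefore
$$\varphi^*=e(m+1)\sup_{s\in[a,a+1]}G_s|\varphi|$$
dominates $|P_s^j\varphi|$ for all $j\le m$ and $s\in[a,a+1]$. By (4), $\|\varphi^*\|_a=O(m)\|\varphi\|_a$.

For an interval $I$ with endpoints $I_-\le I_+$, let $J_I=\{(x,y):I_-<\min(S(x),S(y))\le I_+\}$. Define
$$\psi_I(x)=\int Q(x,dy)1_{J_I}(x,y)\big(\varphi^*(x)+\varphi^*(y)\big),$$
$$\omega'_I=\iint_{J_I}\eta_a(dx)Q(x,dy)\big(\varphi^*(x)+\varphi^*(y)\big)^2 .$$
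The sets $J_I$ are disjoint subsets of $E_a\times E_a$, each of mass at most $2|I|$. Reversibility and Cauchy–Schwarz give
$$\sum_I\omega_I'\le4\|\varphi^*\|_a^2,\qquad\|\psi_I\|_a^2\le\omega'_I,\qquad\eta_a(\psi_I)^2\le2|I|\omega_I' .$$
If $|f|\le\varphi^*$ and $s,t\in\bar I$, then $|(P_s-P_t)f|\le\psi_I$. The identity $P_s^m-P_t^m=\sum_{j<m}P_s^j(P_s-P_t)P_t^{m-1-j}$ now yields
$$\operatorname{osc}_IP^m\varphi\le e(m+1)\sup_{s\in\bar I}G_s\psi_I .$$
Apply (4) and sum the squares over $I$. ∎

## B Stability and convergence analysis

### B.1 Windows and a stopping rule

We fix small constants $c_1,c_2\in(0,1/4]$ below. Choose $\Delta\in[c_1/(2\Lambda\ell),\,c_1/(\Lambda\ell)]$ so that $T/\Delta$ is an integer, and set
$$\theta=\frac{c_2\Delta}{\Lambda\ell^3}.$$
Constants $C$ depend only on $\lambda$. Until Step 4 of Section B.4, they do not depend on $c_2$. We may assume $N\ge C_0\Gamma T$ for a large constant $C_0$ chosen last, since otherwise Theorem 1 is trivial. In particular, $N^{-1/2}\le\theta$.

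Split $(0,T]$ into *windows* $W=(a,b]$ of length $\Delta$, and call their endpoints *grid points*. For $0\le r\le\ell$, let $\mathcal I_r$ be the partition of a window into $2^r$ equal cells $I=(I_-,I_+]$. Cells in $\mathcal I_\ell$ have length at most $1/(mN)$.

Let $\alpha(ds)=dA(s)-ds$. For $s$ in a window, define
$$q(s)=\max_{0\le r\le\ell}\Big(\sum_{I\in\mathcal I_r}\alpha(I\cap(0,s])^2\Big)^{1/2},\qquad\tau=\inf\{s\in(0,T]:q(s)\ge\theta\},$$
with $\inf\emptyset=\infty$. The function $q$ is right-continuous within each window and tends to zero at its left endpoint. Thus $q(\tau)\ge\theta$ if $\tau\le T$.

Call iteration $k$ *active* if $s_k\le T$ and $s_k<\tau$. Points born at iteration $k$ or later have depth greater than $s_k$. Activity is therefore determined before the parent is chosen. **All sums and maxima over iterations below include only active iterations**, and $k\in W$ means $s_k\in W$.

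We use the following notation.

- $\alpha^\circ$ and $A^\circ$ are the restrictions of the measures $\alpha$ and $dA$ to $(0,\tau)$.
- For $s<\tau$, $\pi_s$ is the empirical distribution of the live points after all iterations with $s_k\le s$.
- $\tilde\pi_k$ is the uniform distribution on the eligible parents at iteration $k$, and $Np_k$ is their number.
- $\mathbb E_{k-1}$ is expectation given the past before the parent is chosen.

Since $\theta\le\Delta$, the case $r=0$ of the stopping rule shows that each window has at most $2\Delta N$ active iterations. It also gives $1-p_k\le A^\circ(\{s_k\})\le1/2$. In particular, the algorithm does not halt at an active iteration.

Let $V$ be the smallest number, at least $1/N$, such that for every window $W=(a,b]$ and every $\varphi\ge0$,
$$\mathbb E\sum_{k\in W}\varphi(Y_k)\le N\Delta V\Big(N\eta_a(\varphi)+\frac{\|\varphi\|_a}{\theta}\Big).\tag{5}$$
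This number is finite. Indeed, A2 shows that $K^*\varphi=\sup_{s\le T}K_s\varphi$ is bounded on $L^2(\eta)$, with a constant depending on $T$ and $\Lambda$. Moreover,
$$\mathbb E[\varphi(Y_k);\,k\text{ active}]\le N\eta(K^*\varphi)+\mathbb E\sum_{j<k}K^*\varphi(Y_j).$$
Induction on $k\le2TN$, applied to $\varphi1_{E_a}$, gives finiteness. We first prove all estimates in terms of $V$, and then show that $V\le C/N$.

For a random variable $U$, define
$$\|U\|_*=\inf_{U=U_1+U_2}\Big\{V^{-1/2}(\mathbb EU_1^2)^{1/2}+\theta V^{-1}\mathbb E|U_2|\Big\}.$$
This norm is monotone in $|U|$, and the constant $N^{-1/2}$ has norm at most $1$. Markov's inequality gives
$$\mathbb P(|U|\ge x)\le\frac{4V\|U\|_*^2}{x^2}+\frac{2V\|U\|_*}{\theta x}.\tag{6}$$
If $0\le X\le\theta$, then $\mathbb E[X|U|]\le\max\{(V\,\mathbb EX^2)^{1/2},V\}\|U\|_*$. Applying this first with $U=X$ gives
$$\mathbb E[X|U|]\le V\max(1,\|X\|_*)\,\|U\|_* .\tag{7}$$

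**Lemma 4 (Martingale terms).** *Fix a window $W=(a,b]$. Let $F_k$ be predictable functions with values in a Euclidean space, with $|F_k|\le\psi$ for a deterministic function $\psi$. The martingale*
$$M_n=\frac1N\sum_{k\in W,\,k\le n}\big(F_k(Y_k)-\mathbb E_{k-1}F_k(Y_k)\big)$$
*is a sum of two martingales $M'$ and $M''$ with*
$$\sup_n\mathbb E|M'_n|^2\le2\Delta V\|\psi\|_a^2,\qquad\mathbb E\max_n|M_n''|\le4\Delta V\|\psi\|_a/\theta .$$
*In particular, $\|\max_n|M_n|\|_*\le C\|\psi\|_a$.*

*Proof.* Split $F_k$ according to whether $\psi\le z$ or $\psi>z$, where $z=\theta N\|\psi\|_a$. Apply (5) to $\psi^21_{\psi\le z}$ and to $\psi1_{\psi>z}$, using
$$\|\psi^21_{\psi\le z}\|_a\le\theta N\|\psi\|_a^2,\qquad\eta_a(\psi1_{\psi>z})\le\|\psi\|_a/(\theta N).$$
The last claim follows from Doob's inequality. ∎

### B.2 Test functions

Fix a window $(a,b]$. For a right-continuous family $h=(h_s)_{s\in[a,b]}$, let $\|h\|_\sharp$ be the largest of
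$$\|h_a\|_a,\qquad\max_{0\le r\le\ell}\Big(\sum_{I\in\mathcal I_r}\|\operatorname{osc}_Ih\|_a^2\Big)^{1/2},\qquad\Big(N\sum_{I\in\mathcal I_\ell}\eta_a(\operatorname{osc}_Ih)^2\Big)^{1/2}.$$
The envelope $h^*=\sup_s|h_s|$ satisfies $\|h^*\|_a\le2\|h\|_\sharp$.

For a family $v_s=v_b+\int_s^bg_r\,dr$, put $[v]_W=\|v_b\|_a+\sup_r\|g_r\|_a$. Then $\|\sup_s|v_s|\|_a\le[v]_W$. Define the centered kernel
$$\bar K_s\varphi=1_{E_s}\big(K_s\varphi-\eta_s(\varphi)\big).$$

**Lemma 5 (Regularity).** *The family $h_s=\bar K_sv_s$ satisfies $\|h\|_\sharp\le C\Lambda[v]_W$.*

*Proof.* First let $v_s=\varphi$ be constant, and write
$$\bar K_s\varphi=K_s\varphi-1_{S\le s}\varphi-1_{E_s}\eta_s(\varphi).$$
A2 handles the first term. The other two have oscillation on $I$ at most
$$|\varphi|1_{S\in I}+C\|\varphi\|_a1_{S\in I}+C|I|\,\|\varphi\|_a+C\eta_a(|\varphi|1_{S\in I}).$$
The claim follows from $\eta_a(S\in I)\le|I|$ and $\eta_a(|\varphi|1_{S\in I})^2\le|I|\,\|\varphi1_{S\in I}\|_a^2$.

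For general $v$,
$$\operatorname{osc}_Ih\le\operatorname{osc}_I\bar Kv_b+\int_a^b\operatorname{osc}_I\bar Kg_r\,dr+\int_I\sup_s|\bar K_sg_r|\,dr .$$
The last term has $L^2(\eta_a)$ norm at most $C\Lambda|I|[v]_W$. Minkowski's inequality completes the proof. ∎

For a grid point $t$ and a function $f$, Picard iteration gives a unique bounded solution of the backward equation
$$u_s=1_{E_t}f+\int_s^tK_ru_r\,dr,\qquad0\le s\le t.\tag{8}$$
The function $u_s$ vanishes outside $E_s$, and it is nonnegative if $f$ is. Put $\kappa=1/2-\lambda$.

**Lemma 6 (Stability).** *We have $\eta_s(u_s)=\eta_t(f)$ and*
$$\|u_s\|_s\le e^{-\kappa(t-s)}\|f\|_t+C|\eta_t(f)|.$$
*Consequently, $[u]_W\le C\big(e^{-\kappa(t-b)}\|f\|_t+|\eta_t(f)|\big)$ for each window $W=(a,b]\subset(0,t]$.*

*Proof.* Invariance gives $\frac d{ds}\eta(u_s)=-\eta(u_s)$. Hence $\eta_s(u_s)=e^s\eta(u_s)$ equals the constant $\mu=\eta_t(f)$. Let $y(s)=e^s\eta(u_s^2)-\mu^2$. By A1, for almost every $s$,
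$$y'=y+\mu^2-2\langle u_s,K_su_s\rangle_s\ge2\kappa y-\mu^2 .$$
Integrating backward gives $y(s)\le e^{-2\kappa(t-s)}y(t)+\mu^2/(2\kappa)$. ∎

### B.3 Estimates within one window

For a window $W=(a,b]$, define
$$M_W(v)=\frac1N\sum_{k\in W}\big(v_{s_k}(Y_k)-\mathbb E_{k-1}v_{s_k}(Y_k)\big),$$
$$R_W(v)=\frac1N\sum_{k\in W}\tilde\pi_k(\bar K_{s_k}v_{s_k})-\int_{W\cap(0,\tau)}\pi_s(\bar K_sv_s)\,ds .$$

**Lemma 7 (Window estimates).** *Let $c_1$ be a sufficiently small universal constant. Suppose that, for some $B\ge1$ and all $\varphi$,*
$$\big\|1_{\tau>a}(\pi_a-\eta_a)(\varphi)\big\|_*\le B\|\varphi\|_a .\tag{9}$$
*Then the following hold with $C$ independent of $B$.*

1. *There is a random variable $\Theta_W\ge0$ with $\|\Theta_W\|_*\le C\ell B$ such that $q(s)\le\Theta_W$ for all $s\in W$ with $s\le\tau$.*
2. *$\mathbb E|R_W(v)|\le C\Lambda\ell^3B^2V\,[v]_W$.*

*Proof.* Consider the signed measures
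$$\xi_k=\pi_a-\eta_a+\frac1N\sum_{j\in W,\,j\le k}(\delta_{Y_j}-\eta_{s_j}),$$
including the initial one $\pi_a-\eta_a$. Set them all to zero on $\{\tau\le a\}$. Write $\xi^s$ for the one that includes exactly the iterations with $s_j\le s$. Define the random seminorms
$$\mathcal E(\varphi)=\max_k|\xi_k(\varphi)|,\qquad\mathcal D(\varphi)=2\Delta\max_{k\in W}|\tilde\pi_k(\bar K_{s_k}\varphi)|,$$
where the first maximum includes the initial measure.

Each $\xi_k$ has the form $\mu_k-\bar\mu_k$, where $\mu_k$ collects the empirical terms and $0\le\bar\mu_k\le2\eta_a$. Therefore
$$|\varphi|\le\psi\quad\Longrightarrow\quad|\xi_k(\varphi)|\le|\xi_k(\psi)|+4\eta_a(\psi).\tag{10}$$
Suppose $g$ vanishes outside $E_s$ and $\eta_s(g)=0$, where $s\in W$ and $s<\tau$. Then $\eta_r(g)=0$ for all $r\le s$, and removed points do not contribute to $g$. Hence
$$\pi_s(g)=\xi^s(g),\qquad\tilde\pi_k(g)=\xi_{k-1}(g)/p_k\quad\text{if }s_k=s.\tag{11}$$
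Finally, each increment splits into a martingale difference and a drift:
$$\varphi(Y_k)-\eta_{s_k}(\varphi)=\big(\varphi(Y_k)-\mathbb E_{k-1}\varphi(Y_k)\big)+\tilde\pi_k(\bar K_{s_k}\varphi).\tag{12}$$

**Step 1: chaining.** Let $\mathcal F$ be a random seminorm with $\|\mathcal F(\varphi)\|_*\le\beta\|\varphi\|_a$. For independent random signs $\sigma_I$, Jensen's inequality gives $\max_I\mathcal F(\varphi_I)\le\mathbb E_\sigma\mathcal F(\sum_I\sigma_I\varphi_I)$. Thus
$$\Big\|\max_I\mathcal F(\varphi_I)\Big\|_*\le\beta\Big(\sum_I\|\varphi_I\|_a^2\Big)^{1/2}.$$
Every cell endpoint is reached from $a$ using at most one cell of each level. It follows that
$$\Big\|\max_{\text{cell endpoints }s}\mathcal F(h_s)\Big\|_*\le(\ell+2)\beta\|h\|_\sharp .\tag{13}$$

Now let $\beta$ be the best constant for $\mathcal E$. It is finite by (5) and (9). Within a cell $I\in\mathcal I_\ell$, apply (10) with $\psi=\operatorname{osc}_Ih$. This extends (13) to
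$$\Big\|\sup_{s\in[a,b]}\mathcal E(h_s)\Big\|_*\le\big((\ell+3)\beta+4\big)\|h\|_\sharp .$$
By (11), $\mathcal D(\varphi)\le4\Delta\sup_s\mathcal E(\bar K_s\varphi)$. Lemma 5 therefore gives $\|\mathcal D(\varphi)\|_*\le C\Delta\Lambda\ell(\beta+1)\|\varphi\|_a$. Combining (9), (12) and Lemma 4,
$$\beta\le B+C+Cc_1(\beta+1).$$
Choose $c_1$ so that $Cc_1\le1/2$. We obtain
$$\|\mathcal E(\varphi)\|_*+\|\mathcal D(\varphi)\|_*\le CB\|\varphi\|_a,\qquad\Big\|\sup_s\mathcal E(h_s)\Big\|_*\le C\ell B\|h\|_\sharp .\tag{14}$$

**Step 2: two square functions.** Fix a level $\mathcal I_r$. For any functions $\varphi_I$ and deterministic $t_I\in[a,b]$, we claim that
$$\Big\|\Big(\sum_I\xi^{t_I}(\varphi_I)^2\Big)^{1/2}\Big\|_*\le CB\Big(\sum_I\|\varphi_I\|_a^2\Big)^{1/2}.\tag{15}$$
Use (12) to split the vector $(\xi^{t_I}(\varphi_I))_I$ into initial, martingale and drift parts. By Khintchine's inequality, the Euclidean norms of the initial and drift parts are at most
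$$C\,\mathbb E_\sigma\Big|\xi^a\Big(\sum_I\sigma_I\varphi_I\Big)\Big|\qquad\text{and}\qquad C\,\mathbb E_\sigma\mathcal D\Big(\sum_I\sigma_I\varphi_I\Big).$$
Both are controlled by (14). For the martingale, apply Lemma 4 with $F_k=(1_{s_k\le t_I}\varphi_I)_I$ and $\psi=(\sum_I\varphi_I^2)^{1/2}$. This proves (15).

Next let $\varphi_I=h_{I_+}$ for all $I$, or $\varphi_I=h^*$ for all $I$. In either case,
$$\Big\|\Big(\sum_I(\xi^{I_+}-\xi^{I_-})(\varphi_I)^2\Big)^{1/2}\Big\|_*\le C\ell B\|h\|_\sharp .\tag{16}$$
Each iteration now affects only one coordinate, so Lemma 4 applies with $\psi=h^*$. The drift vector has norm at most $\max_I\mathcal D(\varphi_I)$, which is controlled by (13) and (14).

**Step 3: the thresholds.** Let $s\in W$ with $s\le\tau$. Every point with depth in $(a,s]$ was live at depth $a$ or was born at an active iteration of $W$. So $A(s)-A(a)=\mu^b(S\le s)$, where superscripts have the same meaning as for $\xi$.

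Under $\bar\mu^b$, the depth has density $\bar\mu^r(E_r)$ at $r\in W$. For $r<\tau$ we have $\mu^r(E_r)=1$, so this density equals $1-\xi^r(E_r)$. Therefore
$$\alpha((a,s])=\xi^b(S\le s)-\int_a^s\xi^r(E_r)\,dr .$$
Let $\Omega=\sup_{s\in[a,b]}\mathcal E(1_{E_s})$. At each level, at most one cell is cut by $s$, and its $\xi^b$ term is at most $2\Omega$. The integral terms sum to at most $\Omega$ in absolute value. Hence
$$q(s)\le\Theta_W:=3\Omega+\sum_{r=0}^\ell\Big(\sum_{I\in\mathcal I_r}\xi^b(S\in I)^2\Big)^{1/2}.$$
The family $(1_{E_s})$ has $\sharp$-norm $1$. Thus (14) and (15) prove part 1.

**Step 4: the remainder.** Put
$$X=\frac12\max_{0\le r\le\ell}\Big(\sum_{I\in\mathcal I_r}\alpha^\circ(I)^2\Big)^{1/2}+\frac1{2\sqrt N}.$$
The stopping rule and part 1 give $X\le\theta$ and $\|X\|_*\le C\ell B$, taking left limits at $\tau$ when needed. Also,
$$\Big(\sum_{I\in\mathcal I_\ell}(A^\circ(I)+|I|)^2\Big)^{1/2}\le4X .\tag{17}$$
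Let $h_s=\bar K_sv_s$ and $\Xi(s)=\xi^s(h_s)$. We bound $R_W(v)$ in three stages.

*(i) Remove the factors $1/p_k$ from (11).* We have $N^{-1}\sum_{k\in W}(1-p_k)\le\sum_{I\in\mathcal I_\ell}A^\circ(I)^2\le16X^2$. The resulting error is therefore at most $CX\sup_s\mathcal E(h_s)$.

*(ii) On each $I\in\mathcal I_\ell$, replace both $\xi_{k-1}(h_{s_k})$ and $\Xi(s)$ by $\Xi(I_-)$.* Use (10) for the change of test function, and use $|h_s|\le h^*$ for the births in $I$. Each value changes by at most
$$O_I=|\xi^{I_-}(\operatorname{osc}_Ih)|+4\eta_a(\operatorname{osc}_Ih)+|(\xi^{I_+}-\xi^{I_-})(h^*)|+4A^\circ(I)\eta_a(h^*).$$
By (17), the total error is at most $4X(\sum_IO_I^2)^{1/2}$. The four terms of $O_I$ are controlled, in order, by (15), the definition of $\|h\|_\sharp$, (16) and (17). This gives $\|(\sum_IO_I^2)^{1/2}\|_*\le C\ell B\|h\|_\sharp$.

*(iii) Telescope the remaining sum over scales.* Write $I'$ for the right sibling of a left cell $I$. Then
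$$\sum_{I\in\mathcal I_\ell}\Xi(I_-)\alpha^\circ(I)=\Xi(a)\alpha^\circ(W)+\sum_{r=1}^\ell\ \sum_{\text{left }I\in\mathcal I_r}\big(\Xi(I_+)-\Xi(I_-)\big)\alpha^\circ(I').$$
Moreover,
$$\Xi(I_+)-\Xi(I_-)=\xi^{I_-}(h_{I_+}-h_{I_-})+(\xi^{I_+}-\xi^{I_-})(h_{I_+}).$$
By Cauchy–Schwarz, (15) and (16), each level contributes at most $X$ times a variable of $*$-norm at most $C\ell B\|h\|_\sharp$.

The three stages give $|R_W(v)|\le XU$ with $\|U\|_*\le C\ell^2B\|h\|_\sharp$. Inequality (7) and Lemma 5 prove part 2. ∎

### B.4 Proof of Theorem 1

Fix a grid point $t$. Suppose that $u_s$ vanishes outside $E_s$, is absolutely continuous in $s$, and satisfies $\partial_su_s=-1_{E_s}K_sv_s$ on $[0,t]$.

Consider the initial points and the points born at active iterations with $s_k\le t$. For each of them, integrate this equation from the threshold at its birth (zero for initial points) to $t\wedge\tau$. Summing over the points and using (12) gives
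$$\Pi+\frac1N\sum_{s_k\le t}(v_{s_k}-u_{s_k})(Y_k)=\pi_0(u_0)+\sum_{W\subset(0,t]}\big(M_W(v)+R_W(v)\big)+\int_{(0,t]}\eta_s(v_s)\,\alpha^\circ(ds).\tag{18}$$
Here $\Pi$ is $1/N$ times the sum of $u_{t\wedge\tau}$ over these points. It equals $\pi_t(u_t)$ on $\{\tau>t\}$, and it is nonnegative if $u\ge0$.

**Step 1: the population error stays bounded.** We prove (9) at every grid point by induction. At $0$ it holds with $B=1$, since $V\ge1/N$.

Suppose it holds with constant $B$ at all grid points before $t$. Take $f$ with $\eta_t(f)=0$, and let $v=u$ solve (8). The last term of (18) vanishes. Lemma 6 gives
$$\sum_W\Delta[u]_W\le C\|f\|_t,\qquad\sum_W\Delta[u]_W^2\le C\|f\|_t^2 .$$
The martingales $M'$ of Lemma 4 are orthogonal across windows. Lemmas 4 and 7 therefore yield
$$\|1_{\tau>t}\pi_t(f)\|_*\le\Big(C_1+C_2\frac{\theta\Lambda\ell^3B^2}\Delta\Big)\|f\|_t=(C_1+C_2c_2B^2)\|f\|_t .$$
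Set $B=C_1+1$ and require $c_2\le1/(C_2B^2)$. This closes the induction. From now on, $B$ is absorbed into $C$.

**Step 2: the error in $A$.** Let $v=u$ solve (8) with terminal depth $T$ and $f=1$. Then $\eta_s(u_s)=1$ and $[u]_W\le C$. At a grid point $t<\tau$, identity (18) becomes
$$A(t)-t=(\pi_t-\eta_t)(u_t)-(\pi_0-\eta_0)(u_0)-\sum_{W\subset(0,t]}\big(M_W(u)+R_W(u)\big).\tag{19}$$
Lemma 7 gives $\sum_W\mathbb E|R_W(u)|\le CVT/\theta$. Together with Step 1 and Lemma 4, this shows that
$$1_{\tau>T}|A(T)-T|\le U_1+U_2,\qquad\mathbb EU_1^2\le CVT,\qquad\mathbb EU_2\le CVT/\theta\tag{20}$$
for some $U_1,U_2\ge0$.

Now let $D=\sup\{|A(s)-s|:s\le T,\ s<\tau\}$. Within a window, $A(s)-s$ differs from its value at the left endpoint by at most $\Theta_W$. Apply Doob's inequality to the martingale in (19). Split each variable $\Theta_W$ and $1_{\tau>t}(\pi_t-\eta_t)(u_t)$ as in the definition of $\|\cdot\|_*$. Bound the maximum of the first parts by their root sum of squares, and the maximum of the second parts by their sum. Since there are $T/\Delta$ windows,
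$$D\le U_3+U_4,\qquad\mathbb EU_3^2\le\frac{C\ell^2VT}\Delta,\qquad\mathbb EU_4\le\frac{C\ell VT}{\Delta\theta}\tag{21}$$
for some $U_3,U_4\ge0$. In particular, $\mathbb ED\le1+C\ell VT/(\Delta\theta)$.

**Step 3: the bound $V\le C/N$.** Fix a window $W=(a,b]$ and $\varphi\ge0$. On $[a,b]$, let $u$ solve
$$u_s=\int_s^b1_{E_r}K_r(u_r+\varphi)\,dr,$$
and put $v=u+\varphi$ on this window. On $[0,a]$, let $v=u$ solve (8) with terminal value $u_a$. These functions are nonnegative. Gronwall's inequality gives, for $s\in[a,b]$,
$$\|u_s\|_a\le C\Delta\|\varphi\|_a,\qquad\eta_a(u_s)\le C\Delta\eta_a(\varphi).$$

Take expectations in (18) with $t=b$, and drop $\Pi\ge0$. The martingales have mean zero. The other terms on the right are bounded as follows.

- By Lemma 6, $\mathbb E\pi_0(u_0)=\eta_a(u_a)\le C\Delta\eta_a(\varphi)$.
- The integral over $(0,a]$ equals $\eta_a(u_a)\,\alpha^\circ((0,a])\le C\Delta\eta_a(\varphi)D$.
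- The integral over $W$ is at most $C\Delta\eta_a(\varphi)$, because $A^\circ(W)\le2\Delta$.
- By Lemma 6, $\sum_{W'\subset(0,b]}[v]_{W'}\le C\|\varphi\|_a+CT\eta_a(\varphi)$. Lemma 7 then bounds the remainders.

Since $\Lambda\ell^3/\Delta=c_2/\theta$, we obtain
$$\frac1{N\Delta}\mathbb E\sum_{k\in W}\varphi(Y_k)\le C_3\Big(1+\frac{\ell VT}{\Delta\theta}\Big)\eta_a(\varphi)+C_3c_2\frac V\theta\|\varphi\|_a$$
with $C_3\ge1$. Fix $c_2$ so that also $c_2\le1/(2C_3)$. Then choose $C_0$ so that $N\ge2C_3\ell T/(\Delta\theta)$. The last display shows that (5) holds with $C_3/N+V/2$ in place of $V$. Since $V$ is finite and minimal, $V\le2C_3/N$.

**Step 4: removing the stopping rule.** If $\tau\in W$, then $\Theta_W\ge\theta$. By (6), Lemma 7 and a union bound,
$$\mathbb P(\tau\le T)\le\frac{CT\ell^2}{N\Delta\theta^2}\le\frac{C\Lambda^5\ell^{11}T}N .$$
Markov's inequality applied to (21) now gives (2), and applied to (20) it gives (3). ∎

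### B.5 Proof of Corollary 1

Here $\lambda=1/3$ and $\Lambda=3$. By (2), with probability at least $0.9$ we have $\sup_{t\le T}|A(t)-t|\le\varepsilon$. We work on this event.

The algorithm does not halt at a depth at most $T$, since that would make $A$ jump by $1$. Also $A(T)\ge n/N$, so $s_n\le T$. The inequalities $A(s_k-)\le k/N\le A(s_k)$ give $|s_k-k/N|\le\varepsilon$ for $k\le n$. Hence
$$\widehat Z=\int_0^{T-1}e^{-t}\mathsf L(s_{\lceil Nt\rceil})\,dt,\qquad|s_{\lceil Nt\rceil}-t|\le2\varepsilon .$$
Since $\mathsf L$ is increasing and $Z=\int_0^\infty e^{-s}\mathsf L(s)\,ds$,
$$e^{-2\varepsilon}\big(Z-\|L\|_\infty e^{-(T-2)}\big)\le\widehat Z\le e^{2\varepsilon}Z .$$
The choice of $T$ gives $\|L\|_\infty e^{-(T-2)}\le\varepsilon Z$, which proves the error bound. The expected number of Markov steps is at most $nm$. ∎

## C Proof of Theorem 2

Let $\eta$ be uniform on $(0,1)$ and $S(y)=-\log y$, so that $E_s=(0,e^{-s})$. Put $\rho=\lambda/2$ and $w=e^{-3T}$, and let $\zeta$ be uniform on $[-w,w]$. From $y\in E_s$, the kernel $K_s$ does one of the following:

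- with probability $1-\lambda$, it draws from $\eta_s$;
- with probability $\rho$, it proposes the *small step* $y+\zeta$;
- with probability $\rho$, it proposes the *reflection* $e^{-s}-y+\zeta$.

Proposals outside $E_s$ are rejected. Both proposals are symmetric, so $(K_s)$ is a reversible constrained family. The minorization and A1 are immediate.

Let $J$ be the number of completed iterations with $s_k\le T$, capped at $\lceil NT\rceil$. Then $\min(A(T),T)\le1+J/N$. We consider only these $J$ iterations.

Call a new point *deep* if its position is at most $2w$, or if it results from a small step, accepted or not, from a deep parent. Deep points have position at most $(NT+2)w<e^{-T}$. They are therefore never removed and are always eligible as parents.

**Iterations with a deep point present.** If $j$ deep points are present, another is born with conditional probability at least $\rho j/N$. An iteration with $s_k\le T$ requires $j\le N-1$. The expected number of such iterations is thus at most
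$$\sum_{j=1}^{N-1}\frac N{\rho j}\le\frac{N(1+\log N)}\rho .$$

**Iterations with no deep point present.** Let $J_0$ be their number. Call a new point *primed* if it comes from an accepted small step with $\zeta>0$.

When a primed point is removed, its parent is still live and eligible, and lies within $w$ of the boundary $e^{-s_k}$. Choosing that parent and reflecting with $\zeta>0$ creates a deep point. This has conditional probability at least $\rho/(2N)$. At most one deep point is born in the first $J_0$ iterations, so the expected number of primed removals among them is at most $2N/\rho$. The expected number of primed births is then at most $N+2N/\rho$.

Every iteration creates a primed or deep point with conditional probability at least $\rho/2$. If the parent is within $w$ of the boundary, a reflection with $\zeta>0$ gives a deep point. Otherwise, a small step with $\zeta>0$ gives a primed point. Consequently,
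$$\frac\rho2\,\mathbb EJ_0\le1+N+\frac{2N}\rho\le\frac{3N}\rho .$$

Combining the two phases,
$$\mathbb E\min(A(T),T)\le1+\frac6{\rho^2}+\frac{1+\log N}\rho\le\frac{26}{\lambda^2}+\frac{2\log N}\lambda\le\frac T8 .$$
Markov's inequality gives $\mathbb P(A(T)\ge T/2)\le1/4$. ∎
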